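# A Short Convergence Proof for the Two-Step Proximal Algorithm of Equilibrium Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Lyashko and Semenov on the weak convergence of their two-step proximal algorithm in a Hilbert space. As in that theorem, the problem is assumed solvable, and the bifunction vanishes on the diagonal and is pseudomonotone, convex and lower semicontinuous in its second argument, weakly upper semicontinuous in its first, and of Lipschitz type with constants $a,b$. The proof uses one auxiliary function, an unweighted sum of two squared distances, and one inequality for it. It dispenses with a uniform continuity hypothesis of the original theorem and enlarges the step size range from $0<\lambda<1/(4a+2b)$ to $0<\lambda<1/(4a+b)$.

**Keywords** Equilibrium problem • Two-step proximal algorithm • Popov's method • Pseudomonotonicity • Lyapunov function • Weak convergence

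## 1 Introduction

In what follows, $C$ is a nonempty closed convex set in a real Hilbert space $H$. We write $(\cdot,\cdot)$ for the inner product, $\|\cdot\|$ for the norm, and $\rightharpoonup$ for weak convergence.

A bifunction $F:C\times C\to\mathbb R$ determines the equilibrium problem [2]

$$\text{find } x\in C \text{ such that}\quad F(x,y)\ge 0\quad \forall\, y\in C. \tag{1}$$

Convex minimization, variational inequalities, saddle point problems and Nash games can all be put in this form.

Two classical methods for saddle point problems are the extragradient method of Korpelevich [6] and the method of Popov [12], which needs only one gradient evaluation per iteration. The first was carried over to (1) in [13], and the second by Lyashko and Semenov [7]. Our subject is the convergence theorem of [7].

The proof in [7] rests on a Lyapunov function with a weight depending on the step size, and on a separate residual with two further weights. Its descent inequality is stated only at solutions. Weak cluster points are therefore identified by a second estimate, which needs an additional continuity hypothesis, and Opial's lemma [10] is then applied twice. Orabona [11] has recently given a compact account of Popov's argument for smooth saddle point problems in finite dimensions. It too balances several weighted residuals and returns to the iteration to identify cluster points.

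In this note a single function without weights,

$$E_n(z)=\|x_n-z\|^2+\|x_n-y_{n-1}\|^2,$$

built from the iterates $x_n,y_{n-1}$, is the Lyapunov function, the residual, and the bound for both error terms. Adding three inequalities gives one estimate for $E_n$, which we use three times. At $z=y_n$ it controls its own error term. At a solution it gives descent. At an arbitrary $z\in C$ it shows that weak cluster points are solutions.

Several ingredients are borrowed. Combining two proximal inequalities that have a common centre is standard; see [7, 9]. Keeping the test point arbitrary in order to identify cluster points is done for a different algorithm by Hieu, Strodiot and Muu [4], and an inequality with an arbitrary test point also appears in [11, Lemma 4]. Our last step is the familiar inner product form of Opial's argument, also used in [4]. For variational inequalities, Gidel et al. [3] and Hsieh et al. [5] bound $\|x_{n+1}-y_n\|$ using the nonexpansiveness of the projection, and the substitution $z=y_n$ plays that role here. What we have not found in earlier work is the reduction of the whole proof to the one function $E_n$, and the resulting step size range for general bifunctions.

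Write $EP(F,C)$ for the solution set of (1). We suppose that it is nonempty and impose the following hypotheses, numbered as in [7]:

- **(A1)** $F(x,x)=0$ for $x\in C$;
- **(A2)** if $x,y\in C$ and $F(x,y)\ge0$, then $F(y,x)\le 0$;
- **(A3)** each $F(x,\cdot)$, $x\in C$, is convex and lower semicontinuous on $C$;
- **(A4)** each $F(\cdot,y)$, $y\in C$, is weakly upper semicontinuous on $C$;
- **(A5)** there are $a,b>0$ such that, whenever $x,y,z\in C$,
$$F(x,y)\le F(x,z)+F(z,y)+a\|x-z\|^2+b\|z-y\|^2 .$$

Condition (A5) is due to Mastroeni [8]. The theorem in [7] also assumes (A6): $F(u_n,v_n)\to0$ for any bounded sequences in $C$ with $\|u_n-v_n\|\to0$. We shall not need this condition.

## 2 The Algorithm

If $g:C\to\mathbb R$ is convex and lower semicontinuous and $x\in H$, then $g+\frac12\|\cdot-x\|^2$ has exactly one minimizer on $C$ (see [1, Chap. 12]). It is denoted by $\operatorname{prox}_g x$. Under (A3), the following iteration from [7] is therefore well defined.

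**Algorithm 1.** Fix $\lambda>0$ and $x_1,y_1\in C$. For $n\ge1$ put

$$\begin{cases} x_{n+1}=\operatorname{prox}_{\lambda F(y_n,\cdot)}x_n,\\ y_{n+1}=\operatorname{prox}_{\lambda F(y_n,\cdot)}x_{n+1}.\end{cases}$$

*Remark 1.* For $n\ge2$, both $x_{n+1}$ and $y_n$ are proximal points of the same centre $x_n$. The first belongs to the function $\lambda F(y_n,\cdot)$ and the second to $\lambda F(y_{n-1},\cdot)$.

## 3 Convergence Results

We use one standard property of proximal points, and include its proof for completeness.

**Lemma 1.** *Let $g:C\to\mathbb R$ be convex and lower semicontinuous, let $x\in H$, and put $p=\operatorname{prox}_g x$. Then*

$$2g(p)+\|x-p\|^2+\|p-z\|^2\le 2g(z)+\|x-z\|^2\qquad\forall\, z\in C.$$

*Proof.* The point $p$ minimizes $\varphi=2g+\|x-\cdot\|^2$ on $C$. Hence, for $0<t<1$,

$$\varphi(p)\le\varphi\big((1-t)p+tz\big)\le(1-t)\varphi(p)+t\varphi(z)-t(1-t)\|p-z\|^2 .$$

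Subtract $\varphi(p)$, divide by $t$, and let $t\to0$. □

For the iterates of Algorithm 1, $n\ge 2$ and $z\in C$, set

$$E_n(z)=\|x_n-z\|^2+\|x_n-y_{n-1}\|^2 .$$

**Lemma 2.** *Suppose that (A1), (A3), (A5) hold and that $\delta=1-\lambda(4a+b)>0$. Then, for all $n\ge2$ and all $z\in C$,*

$$E_{n+1}(z)\le E_n(z)-\delta E_n(y_n)+2\lambda F(y_n,z). \tag{2}$$

*Proof.* Lemma 1, applied to the two proximal points of Remark 1, and condition (A5) give

$$\begin{aligned}
2\lambda F(y_n,x_{n+1})+\|x_n-x_{n+1}\|^2+\|x_{n+1}-z\|^2&\le 2\lambda F(y_n,z)+\|x_n-z\|^2,\\
2\lambda F(y_{n-1},y_n)+\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2&\le 2\lambda F(y_{n-1},x_{n+1})+\|x_n-x_{n+1}\|^2,\\
2\lambda\big[F(y_{n-1},x_{n+1})-F(y_{n-1},y_n)-F(y_n,x_{n+1})\big]&\le 2\lambda a\|y_{n-1}-y_n\|^2+2\lambda b\|x_{n+1}-y_n\|^2 .
\end{aligned}$$

Add the three lines. The term $\|x_n-x_{n+1}\|^2$ cancels, as do all values of $F$ except $F(y_n,z)$. Since

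$$\begin{gathered}
\|x_n-z\|^2-\|x_n-y_n\|^2=E_n(z)-E_n(y_n),\\
\|y_{n-1}-y_n\|^2\le2E_n(y_n),\qquad 2\|x_{n+1}-y_n\|^2=E_{n+1}(y_n),
\end{gathered}$$

the sum yields

$$E_{n+1}(z)\le E_n(z)-(1-4\lambda a)E_n(y_n)+\lambda b\,E_{n+1}(y_n)+2\lambda F(y_n,z). \tag{3}$$

At $z=y_n$, by (A1), this reads $(1-\lambda b)E_{n+1}(y_n)\le4\lambda a\,E_n(y_n)$. As $0<4\lambda a<1-\lambda b$, we get $E_{n+1}(y_n)\le E_n(y_n)$. Inserting this in (3) gives (2). □

Now assume (A1)–(A5), $EP(F,C)\neq\emptyset$ and $0<\lambda<1/(4a+b)$. We deduce convergence from (2), without returning to the algorithm.

First let $z\in EP(F,C)$. Then $F(y_n,z)\le0$ by (A2), so (2) shows that the nonnegative sequence $(E_n(z))$ is nonincreasing and hence convergent. It follows that $(x_n)$ is bounded and that $\delta E_n(y_n)\le E_n(z)-E_{n+1}(z)\to0$. By the definition of $E_n(y_n)$,

$$\|x_n-y_n\|\to0,\qquad \|x_{n+1}-y_n\|\to0,\qquad\text{and so}\qquad \|x_{n+1}-x_n\|\to 0. \tag{4}$$

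Next let $z\in C$ be arbitrary. By (2), (4) and the boundedness of $(x_n)$,

$$\begin{aligned}
2\lambda F(y_n,z)&\ge E_{n+1}(z)-E_n(z)\\
&=(x_{n+1}-x_n,\;x_{n+1}+x_n-2z)+\|x_{n+1}-y_n\|^2-\|x_n-y_{n-1}\|^2\longrightarrow0 .
\end{aligned}$$

If $x_{n_k}\rightharpoonup p$, then $p\in C$ because $C$ is weakly closed, and $y_{n_k}\rightharpoonup p$ by (4). Condition (A4) gives $F(p,z)\ge\limsup_k F(y_{n_k},z)\ge0$. So every weak cluster point of $(x_n)$ lies in $EP(F,C)$.

Finally, let $p$ and $q$ be weak cluster points of $(x_n)$. Both are solutions, so the sequence

$$E_n(p)-E_n(q)=2(x_n,q-p)+\|p\|^2-\|q\|^2$$

converges. Computing its limit along the two subsequences gives $(p,q-p)=(q,q-p)$, that is, $p=q$. A bounded sequence in $H$ with only one weak cluster point converges weakly to it, and by (4) the sequence $(y_n)$ has the same weak limit.

This proves the following theorem.

**Theorem 1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Let $F:C\times C\to\mathbb R$ satisfy (A1)–(A5), and suppose that $EP(F,C)\ne\emptyset$. If*

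$$0<\lambda<\frac1{4a+b},$$

*then for any $x_1,y_1\in C$ the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 converge weakly to one and the same point of $EP(F,C)$, and $\|x_n-y_n\|\to0$.*

Since $\frac1{2(2a+b)}<\frac1{4a+b}$, this contains Theorem 1 of [7].

*Remark 2.* Summing (2) at a solution $z$ gives $\sum_{n\ge2}\|x_n-y_n\|^2\le E_2(z)/\delta$. The refinement $\liminf_n\sqrt n\,\|x_n-y_n\|=0$ noted in [7] therefore holds under the hypotheses of Theorem 1 as well.

*Remark 3.* Let $F(x,y)=(Ax,y-x)$, where $A:C\to H$ is $k$-Lipschitz. Then

$$F(x,y)-F(x,z)-F(z,y)=(Ax-Az,y-z)\le\tfrac k4\|x-z\|^2+k\|z-y\|^2,$$

so (A5) holds with $a=k/4$ and $b=k$. If (A2) and (A4) hold and a solution exists, Theorem 1 applies for $0<\lambda<1/(2k)$. This is the range in which [5] establishes an ergodic rate for monotone operators, and it is larger than the range $0<\lambda<1/(3k)$ of [11, 12].

## 4 Conclusion and Future Work

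For a solvable problem satisfying (A1)–(A5), weak convergence of the two-step proximal algorithm follows from the single inequality (2). No weights have to be chosen, and cluster points need no separate estimate. Condition (A6) is not used, and every step size $0<\lambda<1/(4a+b)$ is covered.

We do not claim that this bound is optimal, and it would be of interest to determine the largest admissible step size in terms of $a$ and $b$. Another question is whether the substitution $z=y_n$ also shortens the analysis of versions of the algorithm with adaptive steps or Bregman distances.

## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
3. Gidel, G., Berard, H., Vignoud, G., Vincent, P., Lacoste-Julien, S.: A variational inequality perspective on generative adversarial networks. In: International Conference on Learning Representations (2019)
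4. Hieu, D.V., Strodiot, J.J., Muu, L.D.: Modified golden ratio algorithms for solving equilibrium problems. arXiv:1907.04013 (2019)
5. Hsieh, Y.-G., Iutzeler, F., Malick, J., Mertikopoulos, P.: On the convergence of single-call stochastic extra-gradient methods. In: Advances in Neural Information Processing Systems, vol. 32 (2019)
6. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody **12**, 747–756 (1976) (In Russian)
7. Lyashko, S.I., Semenov, V.V.: A new two-step proximal algorithm of solving the problem of equilibrium programming. In: Goldengorin, B. (ed.) Optimization and Its Applications in Control and Data Sciences. Springer Optimization and Its Applications, vol. 115, pp. 315–325. Springer (2016)
8. Mastroeni, G.: On auxiliary principle for equilibrium problems. In: Daniele, P., et al. (eds.) Equilibrium Problems and Variational Models, pp. 289–298. Kluwer Academic, Dordrecht (2003)
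9. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
10. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
11. Orabona, F.: Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773 (2026)
12. Popov, L.D.: A modification of the Arrow-Hurwicz method for search of saddle points. Math. Notes Acad. Sci. USSR **28**(5), 845–848 (1980)
13. Quoc, T.D., Muu, L.D., Hien, N.V.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
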